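# Quantum keys against jamming: error floors of classical-quantum arbitrarily varying multiple access channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a symmetrizable arbitrarily varying channel, the decoding error cannot vanish if each sender shares only a key of fixed size with the receiver. We ask whether this error floor drops when each key is replaced by an entangled pair of the same dimension. We consider classical-quantum arbitrarily varying multiple access channels with $T$ senders, finite input alphabets, a finite-dimensional output, an arbitrary parameter set and no cost constraints. Keys of different senders are independent, and rates lie in the interior of the random code capacity region. Let $L$ be the largest number of candidate transmissions that the jammer can make indistinguishable. For $L=2$ we determine both floors exactly. With one sender and key size $D$ they are $1/(2D)$ and $1/(4D-2)$, so one ebit is worth one shared trit. For every fixed channel with $L\ge2$, we determine both floors to leading order as all key sizes grow. Their ratio is asymptotically between $1/2$ and $1-1/(2^{T+1}-2)$. Finally, for one sender with $L$ proportional to $D\to\infty$, we prove that quantum keys remain strictly better, through an upper bound given by the Marchenko–Pastur law.

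## I. Introduction

### A. Keys for arbitrarily varying channels

In an arbitrarily varying channel (AVC) [2], a jammer who knows the code selects the channel anew at every use. A key shared by the sender and the receiver can be essential. Without a key, the capacity is either the random code capacity or zero [3], and it is zero exactly when the channel is symmetrizable [4], [5]. The same holds for quantum outputs [6].

A key that takes a fixed number $D$ of values lies between these two models. Boche and Nötzel [7] studied it for symmetrizable quantum channels with one sender and finitely many parameters. Their bounds place the error below capacity between $1/(2D)$ and $O(1/D)$. The constant in the upper bound depends on the number of parameters and on a reliability function.

### B. Multiple access channels and quantum keys

Dasgupta, Warsi and Hayashi [1] extended the classical multiple access theory [8], [9] to the classical-quantum arbitrarily varying multiple access channel (CQ-AVMAC). In their random codes, each sender shares an independent key with the receiver. They remove the keys when no symmetrizability condition holds, and they note that $T$ senders give $2^T-1$ such conditions. Related classical conditions appear in [10], and finite keys for conferencing encoders are studied in [11].

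When one of the conditions does hold, keys of fixed size leave a positive error. Since the receiver in [1] already makes quantum measurements, its keys could be quantum as well. *Does a quantum key protect better than a classical key of the same size, and by how much?*

We compute the gain exactly in two regimes and show that it persists in a third. In particular, quantum keys can go below the classical lower bound $1/(2D)$. Table I places these results among earlier ones. Entanglement has also been used to distribute shared randomness past an energy-limited jammer [12], which is a different task.

**Table I. Results on the error below capacity**

| | Senders | Keys | Result |
|---|---|---|---|
| [4]–[6] | 1 | none | criterion for vanishing error |
| [1], [9] | 2 | none or unbounded | criterion for vanishing error |
| [7] | 1 | classical, size $D$ | order $1/D$ if symmetrizable |
| Theorem 1 | $T$ | classical or quantum | exact floors for $L=2$ |
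| Theorem 2 | $T$ | classical or quantum | leading terms for large keys |
| Theorem 3 | 1 | classical or quantum | separation when $L/D\to c$ |

### C. Approach of state discrimination

We reduce coding to a game in which the receiver holds a few candidate transmissions, each carrying the description of a quantum state. Only one of them is guaranteed to describe the receiver's key. The possible patterns of candidates come from list decoding. They were introduced for one sender in [13], [14], and for two senders by Cai [16], following [15].

Three earlier results on state discrimination are close to this game. Brunner, Navascués and Vértesi [17] found a quantum advantage in pairwise discrimination at fixed dimension. Holevo [18] found the asymptotically optimal measurement for nearly orthogonal pure states, and we use that measurement. Montanaro [19] applied the Marchenko–Pastur law to independent random states. Our problem differs in that all states but one are chosen by an adversary, and a converse must cover every ensemble that a code could use.

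Section II states the results and Section III collects standard facts. Section IV proves the reduction. Sections V, VI and VII prove Theorems 1, 2 and 3.

## II. Error floor and summary of the results

**Definition 1 (Channel).** A CQ-AVMAC is a family of states $\rho_{x,s}$ on a system $B$ of dimension $d<\infty$. The input $x$ ranges over a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_T$, and $s$ ranges over an arbitrary non-empty set $\mathcal S$. The sequences $x^n,s^n$ produce $\bigotimes_l\rho_{x_l,s_l}$. We write $\mathcal W$ for the closed convex hull of the channels $x\mapsto\rho_{x,s}$.

**Definition 2 (Code).** A code with *quantum keys* of size $D=(D_1,\dots,D_T)$ consists of:

- a product of states on the pairs $A_iC_i$, where sender $i$ holds $A_i$, the receiver holds $C_i$, and $\dim C_i=D_i$;
- for each message $m_i\in\mathcal M_i$, a POVM on $A_i$ whose outcome in $\mathcal X_i^n$ is transmitted;
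- a decoding POVM on $B^nC_1\cdots C_T$.

The keys are *classical* if each shared state has the form $\sum_kP_i(k)|kk\rangle\langle kk|$. The error of the code is the supremum over $s^n$ of the error probability for uniform messages.

By linearity and continuity, the supremum is unchanged if the jammer chooses from $\mathcal W^n$. Classical keys of unrestricted finite size give the random codes of [1]. We denote their capacity region by $\mathcal R_r\subset[0,\infty)^T$, and we make the following assumption throughout.

**Assumption 1.** $\mathbf{Int}\{\mathcal R_r\}\neq\varnothing$.

Fix $R\in\mathbf{Int}\{\mathcal R_r\}$, and take the infimum of the error over codes of length $n$ with $|\mathcal M_i|\ge2^{nR_i}$ and keys of size $D$. Theorem 4 shows that this converges as $n\to\infty$ to a limit independent of $R$. We call the limit the *error floor*, and write $\varepsilon_c(D)$ for classical keys and $\varepsilon_q(D)$ for quantum keys.

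**Definition 3 (Symmetrizable configuration).** A *configuration* is a non-empty finite set $G\subset\mathbb N^T$. Each *edge* $e\in G$ is identified with its set of vertices $\{(i,e_i):i\in[T]\}$, and $V(G)$ is the set of all these vertices. An *assignment* $z$ gives each vertex of sender $i$ a letter of $\mathcal X_i$. Its restriction to $e$ is $z_e\in\mathcal X$.

We call $G$ *symmetrizable* if there are states $F(z)$ and channels $W^e_z\in\mathcal W$, with $W^e_z$ depending only on the letters outside $e$, such that
$$F(z)=W^e_z(z_e)\qquad\text{for all }e\in G\text{ and all }z.\tag{1}$$

Let $\mathfrak S$ contain one symmetrizable configuration from each isomorphism class, where isomorphisms rename the vertices of each sender. Lemma 1 shows that $\mathfrak S$ is finite. Put $L=\max_{G\in\mathfrak S}|G|$. For two edges, write
$$U_{ef}=\{i:e_i\ne f_i\},\qquad w_{ef}=\prod_{i\in U_{ef}}D_i^{-1}.$$

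For non-empty $U\subseteq[T]$, the channel is *$U$-symmetrizable* if the two-edge configuration with $U_{ef}=U$ is symmetrizable. Averaging $W^e$ and $W^f$ shows that these are the conditions of [1]. Non-empty subsets of symmetrizable configurations are symmetrizable, so $L\ge2$ exactly when one of these conditions holds.

**Theorem 1 (Two candidates).** *Suppose that Assumption 1 holds and $L=2$. Then*
$$\varepsilon_c(D)=\max_U\frac12\prod_{i\in U}\frac1{D_i},\qquad 
\varepsilon_q(D)=\max_U\frac12\,\mathbb E\Big[1-\Big(1-\prod_{i\in U}t_i\Big)^{1/2}\Big].$$
*The maxima run over the sets $U$ for which the channel is $U$-symmetrizable. The $t_i$ are independent, and $t_i$ is the squared overlap of a Haar-random unit vector in $\mathbb C^{D_i}$ with a fixed one. For $T=1$,*
$$\varepsilon_q(D)=\frac1{4D-2}=\varepsilon_c(2D-1).$$

For example, the classical channel with $x,s\in\{0,1\}$ and output $x+s$ has $L=2$ (Appendix C). At every positive rate below its random code capacity, one shared bit leaves error $1/4$ and one ebit leaves error $1/6$.

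For general $L$, let $h(a,b)=ab/(a+b)$, with $h(0,0)=0$. Define
$$H_c(G)=\max_p\sum_{\{e,f\}}w_{ef}\min(p_e,p_f),\qquad H_q(G)=\max_p\sum_{\{e,f\}}w_{ef}\,h(p_e,p_f).$$
Here $p$ is a distribution on $G$, and the sums run over unordered pairs of distinct edges.

**Theorem 2 (Large keys).** *Fix a channel satisfying Assumption 1 with $L\ge2$. As $D_{\min}=\min_iD_i\to\infty$,*
$$\varepsilon_c(D)=(1+o(1))\max_{G\in\mathfrak S}H_c(G),\qquad \varepsilon_q(D)=(1+o(1))\max_{G\in\mathfrak S}H_q(G).$$
*For $T=1$ the leading terms are $(L-1)/(2D)$ and $(L-1)/(4D)$. For every $T$ and $G$,*
$$\tfrac12H_c(G)\le H_q(G)\le\Big(1-\frac1{2^{T+1}-2}\Big)H_c(G).\tag2$$

With several senders the ratio can differ from $1/2$. Appendix C gives a two-sender channel for which it tends to $9-6\sqrt2$.

The last result lets the number of candidates grow with the key. Let $\beta(c)$ be the piecewise linear function equal to $1/(1+c)$ at the non-negative integers, and let
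$$a(c)=\frac2\pi\int_0^\pi\frac{\sin^2\vartheta}{|1+\sqrt c\,e^{i\vartheta}|}\,d\vartheta .$$

**Theorem 3 (Many candidates).** *Let $T=1$. For any sequence of channels satisfying Assumption 1 and key sizes $D\to\infty$ with $L/D\to c\in(0,\infty)$,*
$$\limsup\varepsilon_q(D)\le1-a(c)^2<1-\beta(c)\le\liminf\varepsilon_c(D).$$

At $c=1$ the two bounds are $1-64/(9\pi^2)\approx0.28$ and $1/2$. We do not prove that the first bound is tight.

**Remark 1.** The quantum codes in Theorems 1–3 use maximally entangled states on $\mathbb C^{D_i}\otimes\mathbb C^{D_i}$. The converses restrict only the receiver's dimension. If the senders' memories are unrestricted, a separable state does equally well, since a sender can store a description of the receiver's state.

## III. Notations and Facts

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $H_b$ for the binary entropy. Inverses are taken on supports.

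**Fact 1 (Welch bound [20]).** For independent, identically distributed unit vectors $\psi,\psi'\in\mathbb C^D$ and every integer $j\ge1$, we have $\mathbb E|\langle\psi|\psi'\rangle|^{2j}\ge\binom{D+j-1}{j}^{-1}$. Equality holds for the Haar law.

**Fact 2 (Helstrom measurement [21]).** Two equiprobable pure states with squared overlap $t$ have minimum discrimination error $\phi(t)=(1-\sqrt{1-t})/2$. Some optimal measurement has this error under each hypothesis.

**Fact 3 (Steering [21]).** Every finite ensemble on $\mathbb C^D$ can be prepared by measuring a $D$-dimensional system that purifies its average.

**Fact 4 (Lévy's lemma [21]).** There is a constant $c_0>0$ such that, for Hermitian $X$ and Haar-random $\psi\in\mathbb C^D$,
$$\Pr\{|\langle\psi|X|\psi\rangle-\operatorname{Tr}X/D|>\delta\|X\|\}\le2e^{-c_0\delta^2D}.$$

**Fact 5 (Hoeffding decomposition [22]).** A Hilbert-space-valued function $W$ on a finite product probability space is an orthogonal sum $\sum_AW^{=A}$, where $W^{=A}$ depends only on the coordinates in $A$. Its conditional expectation given those coordinates is $E_AW=\sum_{A'\subseteq A}W^{=A'}$.

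**Fact 6 (Marchenko–Pastur law [23]).** For $c,y>0$, the positive root of $ym+cm/(1+m)=1$ is $m_c(y)=\int(x+y)^{-1}d\nu_c(x)$. The probability measure $\nu_c$ has an atom of mass $(1-c)_+$ at zero. Its remaining part is the image of $\frac{2c}{\pi x}\sin^2\vartheta\,d\vartheta$ on $[0,\pi]$ under $x=|1+\sqrt c\,e^{i\vartheta}|^2$.

## IV. Reduction to a discrimination game

### A. Formulation

A *tag law* $\mu=(\mu_1,\dots,\mu_T)$ consists of probability measures $\mu_i$ on the pure states of $\mathbb C^{D_i}$. It is *classical* if each $\mu_i$ is supported on the standard basis. Given tags $\psi=(\psi_v)_{v\in V(G)}$, put $\psi_e=\bigotimes_{v\in e}\psi_v$. A *rule* measurably assigns to each $\psi$ a possibly subnormalized POVM $\{\Lambda^\psi_e\}_{e\in G}$. Define
$$\mathrm{val}(G,\mu)=\inf_\Lambda\ \max_{e\in G}\ \sup_{(\psi_v)_{v\notin e}}\ \mathbb E\big[1-\langle\psi_e|\Lambda_e^\psi|\psi_e\rangle\big].$$
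The *forged* tags, outside $e$, range over the supports of the corresponding $\mu_i$. The *true* tags, on $e$, are then drawn independently from the $\mu_i$.

**Theorem 4.** *Under Assumption 1, both floors exist and are independent of $R\in\mathbf{Int}\{\mathcal R_r\}$. Moreover,*
$$\varepsilon_q(D)=\inf_\mu\max_{G\in\mathfrak S}\mathrm{val}(G,\mu),$$
*and $\varepsilon_c(D)$ is the same infimum over classical tag laws.*

We need three lemmas. The first two are proved in Appendix A and the third in Subsection IV-D.

**Lemma 1.** *The set $\mathfrak S$ is finite.*

**Lemma 2.** *Let $R\in\mathbf{Int}\{\mathcal R_r\}$ and $\eta>0$. For all sufficiently large $N$ and $n$, there is a random code of length $n$, with rates at least $R$ and error at most $\eta$, whose keys are uniform on $[N]$.*

**Lemma 3.** *For every $\eta>0$ there is an integer $J_0$ with the following property. Give each sender a finite set of more than $J_0+L+1$ vertices. There are codewords of a common finite length, one per vertex, and a decoder that uses a private random variable $\theta$ and outputs a set $\widehat G$ of edges.*

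*For every parameter sequence, there is a set $J$ of at most $J_0$ vertices and, for each edge $e$ disjoint from $J$, a symmetrizable configuration $G_e(\theta)\ni e$ such that:*

1. *$V(G_e(\theta))\subseteq J\cup e$, and $G_{e'}(\theta)$ is obtained from $G_e(\theta)$ by renaming the vertices of $e$ as those of $e'$;*
2. *if $e$ is sent, then $\widehat G=G_e(\theta)$ with probability at least $1-\eta$.*

The first property says that the forged candidates do not depend on the true one.

### B. Converse part of Theorem 4

Take a code with error $\varepsilon$. Decompose the state of $C_i$, conditioned on the message and the codeword, into pure states. For classical keys, use basis states. This defines a random triple $(m_i,x_i^n,\psi_i)$ for each sender. Let $\mu_i$ be the law of $\psi_i$.

For $G\in\mathfrak S$, consider the following rule. Independently for each vertex, sample $(m_v,x_v^n)$ from its conditional law given $\psi_v$. Let $z_l$ be the assignment formed by the $l$-th letters. Prepare $\bigotimes_lF(z_l)$, and run the decoder on this state and the system to be measured. Answer $e$ if it is the unique edge whose messages equal the decoder's output.

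Fix the true edge $e$, and condition on all data outside $e$. The triples on $e$ are distributed as in the code. By (1), the prepared state is the output for these codewords of a fixed sequence in $\mathcal W^n$. Hence the decoder returns the messages on $e$ with probability at least $1-\varepsilon$. These messages identify $e$ unless a true message equals a forged message of the same sender. Therefore
$$\mathrm{val}(G,\mu)\le\varepsilon+L\sum_i|\mathcal M_i|^{-1}.$$
The last term vanishes as $n\to\infty$, because every $R_i$ is positive. ∎

### C. Achievability part of Theorem 4

Fix $\mu$ and $\eta>0$. For each $G\in\mathfrak S$, fix a rule within $\eta$ of optimal.

*1) Encoder Construction.* Up to a null set, partition the support of $\mu_i$ into a finite family $\Omega_i$ of cells, each of positive measure and of diameter at most $\eta$ in trace distance. By Fact 3, sender $i$ can obtain a cell $\omega_i$ with probability $\mu_i(\omega_i)$, leaving $C_i$ in the average state of that cell. For a classical tag law, the cells are the key values.

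Choose $N>\max(J_0/\eta,\,J_0+L+1)$ large enough for Lemma 2, and give sender $i$ the vertex set $[N]\times\Omega_i$. A message is a pair $(j_i,m_i)$ with $j_i\in[N]$. The sender transmits the codeword of Lemma 3 for the vertex $(j_i,\omega_i)$, followed by the codeword of Lemma 2 for $m_i$ with key $j_i$. This is Ahlswede's prefix construction [3]. The prefix length does not depend on $n$, so we reach $R$ by applying Lemma 2 at slightly larger rates.

*2) Decoding Strategy.* If $\widehat G$ is not a symmetrizable configuration, the receiver guesses arbitrarily. Otherwise it chooses a uniformly random isomorphism from $\widehat G$ to its representative in $\mathfrak S$. For each vertex, it samples a tag from $\mu_i$ conditioned on that vertex's cell. It applies the rule to $C_1\cdots C_T$, reads the $j_i$ from the selected edge, and uses them to decode the $m_i$.

*3) Error Analysis.* Fix the parameter sequence. Except with probability $J_0/N\le\eta$, no $j_i$ is the first coordinate of a vertex of sender $i$ in $J$. This event does not involve the cells. On it, the transmitted edge $e$ avoids $J$, and replacing $\widehat G$ by $G_e(\theta)$ costs at most $\eta$. Replacing each $C_i$ by the tag sampled for its true vertex costs at most $T\eta$ in total.

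By the first property in Lemma 3, the role of $e$ and the forged tags are now independent of the true tags, which have law $\mu$. So the rule fails with probability at most $\max_G\mathrm{val}(G,\mu)+\eta$. With the correct $j_i$, the second decoder fails with probability at most $\eta$. The total error is at most $\max_G\mathrm{val}(G,\mu)+(T+4)\eta$. ∎

### D. Proof of Lemma 3

*1) The codewords.* Let $Z$ be the set of assignments to all vertices, with the uniform distribution. For each $z\in Z$, reserve $r$ channel uses in which the codeword of each vertex $v$ shows $z_v$. Let $W_z\in\mathcal W$ be the average of the jammer's channels on these uses. If $e$ is sent, the average output there is $F_e(z)=W_z(z_e)$.

The receiver measures every output with a fixed informationally complete POVM and forms the unbiased linear estimate $\widehat F(z)$. Let $\tau>0$. By Chebyshev's inequality, for large $r$,
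$$\max_z\|\widehat F(z)-F_e(z)\|_2\le\tau\tag3$$
with probability at least $1-\tau$, uniformly in $e$ and the parameters.

*2) The decoder.* Define the *gap* of a configuration as the minimum of $\max_{e,z}\|F(z)-W_z^e(z_e)\|_2$, over Hermitian $F(z)$ and channels as in Definition 3. By compactness, the gap is zero exactly for symmetrizable configurations. There are finitely many isomorphism classes with at most $L+1$ edges. Choose $\theta_0>0$ with $2\theta_0$ smaller than all their positive gaps.

Put $k=T(L+1)$. For a Hermitian-valued function $\Phi$ on $Z$ and an edge $f$, define
$$\delta_f(\Phi)=\max_{A\supseteq f,\ |A|\le k}\ \min_{W'}\ \max_z\|E_A\Phi(z)-W'_z(z_f)\|_2 ,$$
where $W'_z\in\mathcal W$ depends only on the letters in $A\setminus f$. Each $\delta_f$ is 1-Lipschitz for the seminorm $\|\Phi\|_*=\max_{|A|\le k}\max_z\|E_A\Phi(z)\|_2$.

Let $\mathcal L_\theta(\Phi)=\{f:\delta_f(\Phi)\le\theta\}$. Suppose $\theta\le2\theta_0$, and let $G'$ be a non-empty subset of this list with at most $L+1$ edges. Taking $F=E_{V(G')}\Phi$ shows that its gap is at most $\theta$, so $G'$ is symmetrizable. Hence $\mathcal L_\theta(\Phi)$ has at most $L$ edges, and it is symmetrizable or empty.

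The decoder draws $\theta$ uniformly from $[0,\theta_0]$ and outputs $\widehat G=\mathcal L_\theta(\widehat F)$.

*3) The set $J$.* Regard $z\mapsto W_z$ as a vector-valued function, with squared norm $\sum_x\|W_z(x)\|_2^2\le|\mathcal X|$. Let $J$ be the union of all sets $A$ with $|A|\le k+T$ and $\|W^{=A}\|_{L^2}>\tau$. By orthogonality,
$$|J|\le J_0:=\lceil(k+T)|\mathcal X|/\tau^2\rceil .$$

For $e$ disjoint from $J$, put $\overline F_e(z)=(E_JW)_z(z_e)$. If $|A|\le k$, Fact 5 gives
$$E_{A\cup e}(F_e-\overline F_e)(z)=\sum_{A'\subseteq A\cup e,\ A'\not\subseteq J}W^{=A'}_z(z_e).$$
Each component in this sum has $L^2$ norm at most $\tau$ and depends on at most $k+T$ letters. Its supremum norm is therefore at most $|\mathcal X|^{(k+T)/2}\tau$. Averaging over the letters outside $A$ and using (3),
$$\|\widehat F-\overline F_e\|_*\le\tau':=\big(1+(2\sqrt{|\mathcal X|})^{k+T}\big)\tau.\tag4$$

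*4) The two properties.* Set $G_e(\theta)=\mathcal L_\theta(\overline F_e)$. It contains $e$, because convexity of $\mathcal W$ gives $\delta_e(\overline F_e)=0$.

The function $\overline F_e$ is invariant under permutations of any sender's vertices outside $J\cup e$. Each sender has more than $L$ such vertices, so none of them can occur in $G_e(\theta)$. Exchanging $e_i$ with $e_i'$ for every $i$ fixes $J$ and turns $\overline F_e$ into $\overline F_{e'}$. This proves the first property.

Suppose $\tau'\le\theta_0$. If (4) holds and $\widehat G\ne G_e(\theta)$, then $|\theta-\delta_f(\overline F_e)|\le\tau'$ for some $f\in\mathcal L_{2\theta_0}(\overline F_e)$. This list has at most $L$ edges and does not depend on $\theta$. Thus
$$\Pr\{\widehat G\ne G_e(\theta)\}\le\tau+2L\tau'/\theta_0 .$$
This is at most $\eta$ for a choice of $\tau$ that does not depend on the vertex sets. ∎

## V. Two candidates: proof of Theorem 1

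By Theorem 4, it suffices to consider $G=\{e,f\}$ with $U_{ef}=U$. Choose the true edge uniformly and draw the forged tags independently from $\mu$. All tags are then independent of the true edge, so Fact 2 gives
$$\mathrm{val}(G,\mu)\ge\mathbb E\,\phi\Big(\prod_{i\in U}t_i\Big),\tag5$$
where $t_i$ is the squared overlap of two independent samples from $\mu_i$.

The Taylor series of $\phi$ has non-negative coefficients and converges on $[0,1]$. By independence and Fact 1, the Haar laws minimize the right side of (5). For a classical law, $t_i\in\{0,1\}$ and $\Pr\{t_i=1\}\ge1/D_i$, with equality for the uniform law.

For both the Haar law and the uniform classical law, the distribution of the overlap with a forged tag does not depend on that tag. Hence the measurement of Fact 2 attains (5) for every $U$. This proves both formulas.

For $T=1$ and $D\ge2$, the overlap has density $(D-1)(1-t)^{D-2}$. Thus $\mathbb E\sqrt{1-t}=(2D-2)/(2D-1)$ and $\mathbb E\phi(t)=1/(4D-2)$. For $D=1$ we have $t=1$, and the same formula holds. ∎

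## VI. Large keys: proof of Theorem 2

Since $\mathfrak S$ is finite, we may treat each $G$ with at least two edges separately. Let $w_*=\max_{e\neq f} w_{ef}$, so that $H_c\ge H_q\ge w_*/4$. Fix $\eta\in(0,1)$, put $\kappa=\eta/L$, and write $t_{ef}=|\langle\psi_e|\psi_f\rangle|^2$. We will use the Cauchy–Schwarz inequality in the form
$$h(a,b)(x+y)^2\le ax^2+by^2.\tag6$$

### A. Achievability with classical keys

Use uniform keys. The rule orders the edges at random and selects the first edge whose tags match the keys. If $e$ is true, then $f$ matches with probability $w_{ef}$, whatever the forged tags are. The error is therefore at most $\sum_fw_{ef}\Pr\{f\prec e\}$. Optimizing the law of the order, the minimax theorem gives
$$\mathrm{val}(G,\mu)\le\max_p\min_\prec\sum_ep_e\sum_{f\prec e}w_{ef}=H_c(G).$$
The minimum is attained by ordering the edges by decreasing $p_e$.

### B. Achievability with quantum keys

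Use Haar tags. Let $p$ maximize $H(p)=\sum_{\{e,f\}} w_{ef}h(p_e,p_f)$ among distributions with all $p_e\ge\kappa$. By optimality, $\partial_fH=\max_e\partial_eH$ whenever $p_f>\kappa$. All derivatives are non-negative, and $H=\sum_fp_f\partial_fH$ by homogeneity. Hence, for every $e$,
$$\partial_eH=\sum_{f\ne e}w_{ef}\frac{p_f^2}{(p_e+p_f)^2}\le\frac{H_q(G)}{1-\eta}.\tag7$$

The rule is Holevo's measurement [18], with vectors $p_eS^{-1/2}\psi_e$, where $S=\sum_fp_f^2|\psi_f\rangle\langle\psi_f|$. Let $\Gamma_{fg}=p_fp_g\langle\psi_f|\psi_g\rangle$. The amplitude of the correct outcome is $(\Gamma^{1/2})_{ee}/p_e$.

Fix the true edge $e$ and the forged tags. Put $b_e=0$ and $b_f=p_f\langle\psi_f|\psi_e\rangle$ for $f\ne e$. The error is at most
$$2-\frac{2(\Gamma^{1/2})_{ee}}{p_e}\overset{a}{=}\frac{\|(\Gamma^{1/2}-p_e)|e\rangle\|^2}{p_e^2}\overset{b}{=}\langle b|(\Gamma^{1/2}+p_e)^{-2}|b\rangle,\tag8$$
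where step $a$ uses $\Gamma_{ee}=p_e^2$, and step $b$ uses $(\Gamma-p_e^2)|e\rangle=p_e|b\rangle$.

Group the edges $f$ by $U=U_{ef}$, and let $\Gamma_0=\bigoplus_U\Gamma_U$ be the corresponding block-diagonal part of $\Gamma$. It depends only on the forged tags. Let $\xi$ be the largest modulus of an overlap between a true and a forged tag of the same sender. Every entry outside the blocks contains such an overlap as a factor, so $\|\Gamma-\Gamma_0\|\le L\xi$. Using $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, we get
$$\|(\Gamma^{1/2}+p_e)^{-2}-(\Gamma_0^{1/2}+p_e)^{-2}\|\le2\kappa^{-3}\sqrt{L\xi}.$$

By Fact 1, $\mathbb E\xi^2\le TL/D_{\min}$ and $\mathbb E\|b\|^4\le2^TL^2w_*^2$. By Cauchy–Schwarz, replacing $\Gamma$ by $\Gamma_0$ changes the expectation of (8) by $O(w_*D_{\min}^{-1/4})$, uniformly in the forged tags.

Within a block $U\ne\varnothing$, we have $\mathbb E[b_f\overline{b_g}]=w_U\Gamma_{fg}$, where $w_U=\prod_{i\in U}D_i^{-1}$. Therefore
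$$\mathbb E\langle b|(\Gamma_0^{1/2}+p_e)^{-2}|b\rangle=\sum_{U\ne\varnothing}w_U\operatorname{Tr}\big[\Gamma_U(\Gamma_U^{1/2}+p_e)^{-2}\big]\le\partial_eH .$$
For the inequality, note that $x\mapsto x/(\sqrt x+p_e)^2$ is concave, since its derivative is $p_e/(\sqrt x+p_e)^3$. The trace is thus at most the sum of this function over the diagonal entries $p_f^2$.

Combining this with (7) and letting $\eta\to0$ after $D_{\min}\to\infty$ gives $\mathrm{val}(G,\mu)\le(1+o(1))H_q(G)$.

### C. Converse part

Let $P_{\rm err}$ be the minimum error in discriminating pure states $\psi_e$ with prior $p$. The next lemma is a version of Holevo's expansion [18] that allows some large overlaps. It is proved in Appendix B.

**Lemma 4.** *Given $L,\kappa,\eta$, there is $\delta\in(0,1)$ with the following property. For at most $L$ pure states with priors $p_e\ge\kappa$, if the pairs with $t_{ef}>\delta$ are pairwise disjoint, then*
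$$P_{\rm err}\ge(1-\eta)\sum_{\{e,f\}}h(p_e,p_f)\,t_{ef}.$$

For basis states, the same conclusion holds with $\min$ in place of $h$, since each coinciding pair contributes exactly $\min(p_e,p_f)$. We therefore treat both cases together. Let $(\chi,H)$ stand for $(h,H_q)$, or for $(\min,H_c)$ when $\mu$ is classical.

Mix a maximizing distribution with the uniform one, giving the latter weight $\eta$. The result $p$ has $p_e\ge\kappa$. By concavity, $\sum w_{ef}\chi(p_e,p_f)\ge(1-\eta)H$. Drawing the true edge from $p$ and the forged tags independently from $\mu$ gives $\mathrm{val}(G,\mu)\ge\mathbb EP_{\rm err}$.

Let $\sigma_i$ be the average state of $\mu_i$, so that $\operatorname{Tr}\sigma_i^2\ge1/D_i$. Attach to every tag of sender $i$ an independent classical label with collision probability $(D_i\operatorname{Tr}\sigma_i^2)^{-1}$. This can only decrease $P_{\rm err}$, and it keeps classical laws classical. We may thus assume, on larger spaces, that $\operatorname{Tr}\sigma_i^2=1/D_i$. Then
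$$\mathbb Et_{ef}=w_{ef},\qquad\|\sigma_i\|\le D_i^{-1/2}.$$

Take distinct edges $e,f,g$. Let $n_i\in\{0,1,2\}$ count the vertices of sender $i$ in $(f\cup g)\setminus e$. If $t_{ef},t_{eg}>\delta$, each of these vertices has squared overlap above $\delta$ with the corresponding vertex of $e$. Markov's inequality gives
$$\Pr\{t_{ef},t_{eg}>\delta\}\le\delta^{-2T}\prod_i\mathbb E_{\psi\sim\mu_i}\big[\langle\psi|\sigma_i|\psi\rangle^{n_i}\big].$$

For $n_i=0,1,2$ the factors are $1$, $D_i^{-1}$ and at most $D_i^{-3/2}$. Since $f\ne g$, either some $n_i=2$, or $U_{ef}\cup U_{eg}$ strictly contains one of $U_{ef},U_{eg}$. In both cases the product is at most $w_*D_{\min}^{-1/2}$. Summing over triples and applying Lemma 4,
$$\mathrm{val}(G,\mu)\ge(1-\eta)^2H-L^4\delta^{-2T}w_*D_{\min}^{-1/2}.$$
This bound is uniform in $\mu$, and it proves both converses.

### D. Comparison of the two floors

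The lower bound in (2) follows from $h\ge\frac12\min$. For the upper bound, let $\lambda\in[0,1]$ and use (6) with $1-\lambda/2$ on the smaller argument and $\lambda/2$ on the larger. This gives
$$h(a,b)\le(1-\lambda)\min(a,b)+\lambda^2(a+b)/4,$$
and hence
$$H_q\le(1-\lambda)H_c+\frac{\lambda^2}4\max_e\sum_{f\ne e}w_{ef}.$$

Fix $e$, and let $N_U=\{f\in G:U_{ef}\subseteq U\}$. Every pair in $N_U$ has weight at least $w_U$. The uniform distribution on $N_U$ therefore gives $H_c\ge w_U(|N_U|-1)/2$. Summing over non-empty $U$, we find $\sum_{f\ne e}w_{ef}\le2(2^T-1)H_c$. Taking $\lambda=1/(2^T-1)$ proves (2).

For $T=1$ all weights equal $1/D$. By symmetry and concavity the uniform $p$ is optimal, which gives the stated leading terms. ∎

## VII. Many candidates: proof of Theorem 3

### A. Achievability with quantum keys

Use Haar tags. The jammer can choose forged tags that are spread more evenly than random ones, so the analysis of [19] does not apply directly. We first discard tags that are too easy to distinguish from the others.

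*1) Decoding Strategy.* For $\mathcal A\subseteq G$ and $y>0$, define
$$S_{\mathcal A}=\sum_{u\in\mathcal A}|\psi_u\rangle\langle\psi_u|,\quad R_{\mathcal A}=(S_{\mathcal A}+y)^{-1},\quad m_{\mathcal A}=\frac{\operatorname{Tr}R_{\mathcal A}}D,\quad q_{\mathcal A,u}=\langle\psi_u|R_{\mathcal A}|\psi_u\rangle .$$
Note that $q_{\mathcal A,u}\le1$ for $u\in\mathcal A$. Fix $\eta>0$ and a finite set $Y\subset(0,\infty)$. The *score* of $u$ in $\mathcal A$ is
$$\max_{y\in Y}\Big[q_{\mathcal A,u}-\frac{m_{\mathcal A}}{1+m_{\mathcal A}}\Big].$$

Start from $\mathcal A_0=G$ and perform $r=\lceil1/\eta\rceil$ rounds. In each round, draw a fresh threshold uniformly from $[\eta,2\eta]$. Obtain $\mathcal A_{j+1}$ by deleting the elements whose score in $\mathcal A_j$ exceeds it. Some round deletes at most $\eta L$ elements. Let $\mathcal A$ be the set at the start of the first such round, and measure with the vectors $S_{\mathcal A}^{-1/2}\psi_u$, $u\in\mathcal A$.

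*2) The surviving set.* For $y\in Y$,
$$1-ym_{\mathcal A}=\frac1D\sum_{u\in\mathcal A}q_{\mathcal A,u}\le\frac LD\Big(\frac{m_{\mathcal A}}{1+m_{\mathcal A}}+3\eta\Big).$$
The map $m\mapsto ym+cm/(1+m)$ has slope at least $y$. Hence
$$m_{\mathcal A}(y)\ge m_c(y)-3c\eta/y-o(1).\tag9$$

*3) The true tag survives.* Fix the true edge $e$ and the forged tags. All estimates below are uniform in them and in $|G|\le L$. For $\mathcal C\subseteq\mathcal C'$, computing $\operatorname{Tr}[(S_{\mathcal C}+y)(R_{\mathcal C}-R_{\mathcal C'})]$ in two ways gives
$$\sum_{u\in\mathcal C}(q_{\mathcal C,u}-q_{\mathcal C',u})+yD(m_{\mathcal C}-m_{\mathcal C'})=\sum_{u\in\mathcal C'\setminus\mathcal C}q_{\mathcal C',u}\le|\mathcal C'\setminus\mathcal C|.\tag{10}$$
Every term on the left is non-negative.

Run the procedure with the same thresholds on $G\setminus\{e\}$. This gives sets $\mathcal A'_j$ that are independent of $\psi_e$. Let $k_j=|\mathcal A_j\triangle\mathcal A_j'|$, so $k_0=1$.

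Apply (10) with $\mathcal C=\mathcal A_j\cap\mathcal A'_j$, once for each run. The differences between the two scores, summed in absolute value over $\mathcal C$, are at most $Ck_j$, where $C$ does not depend on $D$. The fresh threshold separates two scores with probability at most their difference divided by $\eta$. Thus
$$\mathbb Ek_{j+1}\le(1+C/\eta)\,\mathbb Ek_j.$$
By Markov's inequality, all $k_j\le\sqrt D$ with probability tending to one.

Given the thresholds, there are $e^{o(D)}$ sets $\mathcal C\subseteq G\setminus\{e\}$ that differ from some $\mathcal A'_j$ in at most $\sqrt D$ elements. This family does not depend on $\psi_e$. By Fact 4 and a union bound, $q_{\mathcal C,e}-m_{\mathcal C}\to0$ in probability, uniformly over the family and over $y\in Y$. The rank-one inversion formula and (10) give
$$q_{\mathcal C\cup\{e\},e}=\frac{q_{\mathcal C,e}}{1+q_{\mathcal C,e}}=\frac{m_{\mathcal C\cup\{e\}}}{1+m_{\mathcal C\cup\{e\}}}+o(1).\tag{11}$$
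By induction on $j$, with probability tending to one, $e$ is never deleted and (11) holds for every $\mathcal C=\mathcal A_j\setminus\{e\}$.

*4) Error Analysis.* On this event, the amplitude of the correct outcome is
$$\langle\psi_e|S_{\mathcal A}^{-1/2}|\psi_e\rangle=\frac1\pi\int_0^\infty q_{\mathcal A,e}(y)\frac{dy}{\sqrt y}.$$
The integrand decreases in $y$, so the integral is at least its lower Riemann sum on $Y$. Use (9) and (11), let $D\to\infty$ and then $\eta\to0$, and finally refine and extend $Y$. The resulting lower bound is
$$\frac1\pi\int_0^\infty\frac{m_c}{1+m_c}\frac{dy}{\sqrt y}=\frac1{c\pi}\int_0^\infty(1-ym_c)\frac{dy}{\sqrt y}=\frac1c\int\sqrt x\,d\nu_c(x)=a(c),$$
by Fact 6. Theorem 4 now gives $\limsup\varepsilon_q\le1-a(c)^2$.

### B. Converse with classical keys

Suppose $\mu$ has $D'\le D$ support points. Choose the true edge uniformly. Choose the $L-1$ forged tags uniformly among the arrangements that spread them as evenly as possible over the support.

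Given all tags and the key, the edges matching the key are equally likely to be true. The number $K$ of matching forged tags has mean $(L-1)/D'$ and takes at most two adjacent values. The success probability is therefore at most
$$\mathbb E\frac1{1+K}=\beta\Big(\frac{L-1}{D'}\Big)\le\beta\Big(\frac{L-1}D\Big).$$

### C. The inequality $a(c)^2>\beta(c)$

Let $\gamma_j=\binom{2j}{j}4^{-j}$. For $c<1$, the binomial expansion of the integrand gives
$$a(c)=1+\sum_{j\ge1}(\gamma_j^2-\gamma_{j-1}\gamma_{j+1})c^j .$$
The coefficients in the sum are negative, because $\gamma_{j+1}/\gamma_j$ increases. So $a$ is concave on $[0,1]$. Since $a(1)=8/(3\pi)>5/6$, we obtain
$$a(c)^2\ge1-c/3>1-c/2=\beta(c)\qquad(0<c\le1).$$

For $c\ge1$ we have $a(c)=c^{-1/2}a(1/c)$. Write $c=j+x$, with $j$ an integer and $0\le x<1$. Then
$$a(c)^2\ge\frac1c\Big(1-\frac1{3c}\Big)\ge\frac1{c+1/2}>\frac{j+2-x}{(j+1)(j+2)}=\beta(c).$$
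The strict inequality holds because $(j+2-x)(j+x+\frac12)\le(j+\frac54)^2<(j+1)(j+2)$. ∎

## VIII. Conclusion

We have compared classical and quantum keys of fixed size on a symmetrizable CQ-AVMAC. For two candidates, both floors are known exactly. For large keys, their leading terms differ by the replacement of $\min(a,b)$ with $ab/(a+b)$, which halves the error for one sender.

Two questions remain open. One is a closed form for the quantum floor when $L\ge3$ and the keys are small. The other is whether $1-a(c)^2$ is the true limit in Theorem 3.

## References

[1] A. Dasgupta, N. A. Warsi and M. Hayashi, "Universal tester for multiple independence testing and classical-quantum arbitrarily varying multiple access channel," arXiv preprint, Sept. 2024.

[2] D. Blackwell, L. Breiman and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.* 31, 1960.

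[3] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete* 44, 1978.

[4] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory* 31, 1985.

[5] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inf. Theory* 34, 1988.

[6] R. Ahlswede and V. Blinovsky, "Classical capacity of classical-quantum arbitrarily varying channels," *IEEE Trans. Inf. Theory* 53, 2007.

[7] H. Boche and J. Nötzel, "Positivity, discontinuity, finite resources and nonzero error for arbitrarily varying quantum channels," arXiv:1401.5360.

[8] J.-H. Jahn, "Coding of arbitrarily varying multiuser channels," *IEEE Trans. Inf. Theory* 27, 1981.

[9] R. Ahlswede and N. Cai, "Arbitrarily varying multiple-access channels, Part I," *IEEE Trans. Inf. Theory* 45, 1999.

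[10] N. Sangwan, M. Bakshi, B. K. Dey and V. M. Prabhakaran, "Byzantine multiple access channels, Part I: Reliable communication," arXiv:2211.12769.

[11] H. Boche and R. F. Schaefer, "Arbitrarily varying multiple access channels with conferencing encoders: list decoding and finite coordination resources," *Adv. Math. Commun.* 10, 2016.

[12] J. Nötzel and F. Seitz, "Entanglement enabled data transmission over an arbitrarily varying channel," arXiv:2605.00132.

[13] V. Blinovsky, P. Narayan and M. Pinsker, "Capacity of the arbitrarily varying channel under list decoding," *Probl. Inf. Transm.* 31, 1995.

[14] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory* 43, 1997.

[15] S. Nitinawarat, "On the deterministic code capacity region of an arbitrarily varying multiple-access channel under list decoding," arXiv:1006.2498.

[16] N. Cai, "List decoding for arbitrarily varying multiple access channel revisited: list configuration and symmetrizability," *IEEE Trans. Inf. Theory* 62, 2016.

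[17] N. Brunner, M. Navascués and T. Vértesi, "Dimension witnesses and quantum state discrimination," arXiv:1209.5643.

[18] A. S. Holevo, "On asymptotically optimal hypothesis testing in quantum statistics," *Theory Probab. Appl.* 23, 1978.

[19] A. Montanaro, "On the distinguishability of random quantum states," *Commun. Math. Phys.* 273, 2007.

[20] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory* 20, 1974.

[21] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[22] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Ch. 8.

[23] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.* 1, 1967.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By Assumption 1, there is a random code of some length $n_0$ with at least two messages per sender and error at most $1/20$. Let $G$ be symmetrizable. Give every vertex an independent key and an independent uniform message $M_v$. Encode these messages and prepare $\bigotimes_lF(z_l)$.

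By (1), the decoder with the keys of any edge recovers that edge's messages with error at most $1/20$. Fano's inequality and the Holevo bound give
$$I[M_v;B^{n_0}\mid\text{keys}]\ge\tfrac{19}{20}-H_b(\tfrac1{20})>\tfrac12 .$$
The messages are independent, so these quantities sum to at most $n_0\log_2d$. Hence $|V(G)|\le2n_0\log_2d$. ∎

*Proof of Lemma 2.* Choose $\delta>0$ such that $(R_i+2\delta)_i$ is achievable. Choose $\zeta\in(0,1/4)$ with
$$(1-2\zeta-H_b(2\zeta))(R_i+\delta)>R_i\qquad\text{for all }i.$$
Take a random code of some length $n_0$ with $|\mathcal M_i|\ge2^{n_0(R_i+\delta)}$ and error at most $\eta\zeta/2$. Adding a uniform cyclic shift of the message to each key makes this error bound hold for every message tuple.

Use this code in $\lfloor n/n_0\rfloor$ blocks, with the same keys in all blocks. Each sender applies an outer code over $\mathcal M_i$ of relative distance greater than $2\zeta$. By the Gilbert–Varshamov bound, its relative rate can be at least $1-2\zeta-H_b(2\zeta)$. The overall rates then exceed $R$ for large $n$.

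The expected fraction of wrongly decoded blocks is at most $\eta\zeta/2$. By Markov's inequality, the fraction exceeds $\zeta$ with probability at most $\eta/2$. Otherwise all outer codes decode correctly.

The key distributions do not depend on $n$. For large $N$, each is approximated within total variation $\eta/(2T)$ by a function of a uniform variable on $[N]$. ∎

## Appendix B. Proof of Lemma 4

Let $\Sigma=\sum_{\{e,f\}} h(p_e,p_f)t_{ef}$ and $t_*=\max_{e\neq f} t_{ef}$. Then $\kappa t_*/2\le\Sigma\le Lt_*$. We may assume $P_{\rm err}\le\Sigma$. Let $P(g|e)$ be the outcome probabilities of an optimal complete POVM, and put $t_0=(\eta\kappa^2/(4L^2))^2$.

Suppose first that $t_*\le t_0$. Inserting the POVM in $\langle\psi_e|\psi_f\rangle$ gives
$$\sqrt{t_{ef}}\le\sum_g\sqrt{P(g|e)P(g|f)}\le\sqrt{P(f|e)}+\sqrt{P(e|f)}+P_{\rm err}/\kappa .$$
Since $P_{\rm err}\le Lt_*$, inequality (6) yields
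$$p_eP(f|e)+p_fP(e|f)\ge h(p_e,p_f)\big(t_{ef}-2Lt_*^{3/2}/\kappa\big).$$
Summing over pairs, we obtain $P_{\rm err}\ge\Sigma-2L^2t_*^{3/2}/\kappa\ge(1-\eta)\Sigma$.

Now suppose that $t_*>t_0$. Grouping the outcomes into "$e$" and "not $e$" gives
$$\sqrt{t_{ef}}\le\sqrt{1-P(e|e)}+\sqrt{1-P(f|f)}.$$
Apply (6) and sum over the disjoint pairs with $t_{ef}>\delta$. The remaining pairs contribute at most $L\delta$ to $\Sigma$, so $P_{\rm err}\ge\Sigma-L\delta$. With $\delta=\eta\kappa t_0/(2L)$, this is at least $(1-\eta)\Sigma$. ∎

## Appendix C. Examples

*The adder channel.* Let $x,s\in\{0,1\}$, with output $x+s\in\{0,1,2\}$. Its random code capacity is positive, since no mixture of parameters gives the two inputs the same output law. Taking $F(z_1,z_2)=z_1+z_2$ shows that $L\ge2$.

Suppose three edges were symmetrizable. Then $F(0,0,1)$ must be compatible with both inputs, so it is the point mass at $1$. Hence, when the first edge is true and the other letters are $(0,1)$, the jammer uses $s=1$. This makes $F(1,0,1)$ the point mass at $2$, which is impossible when the second edge is true. So $L=2$.

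*Channels built from a configuration.* Given a configuration $G_0$, let the parameter consist of an edge $e\in G_0$ and letters for the vertices outside $e$. The output is the classical assignment obtained by placing the inputs on $e$. Then $G_0$ is symmetrizable.

Take all alphabets of size $|G_0|+1$. The output always excludes a letter for each sender. With uniform inputs, it therefore carries information about each input that is bounded away from zero. For $T\le2$, Assumption 1 follows from the achievability theorems in [1], [8].

Let $G$ be symmetrizable with at most $|G_0|+1$ edges, and choose $z$ injective on each sender's vertices. Every output in the support of $F(z)$ must display all the distinct tuples $z_f$, $f\in G$, on edges of $G_0$. Hence $L=|G_0|$. In particular, every value of $L$ occurs for one sender.

For $T=2$, take $G_0=\{(1,1),(2,1),(1,2)\}$. The same argument shows that $G_0$ is the only symmetrizable three-edge configuration up to isomorphism. Let $D_1=D_2=D\to\infty$. Then $H_c(G_0)\sim2/(3D)$ and, by symmetry and concavity,
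$$H_q(G_0)\sim\frac1D\max_{2a+b=1}\frac{2ab}{a+b}=\frac{6-4\sqrt2}D .$$
These exceed the two-edge values, which are at most $1/(2D)$ and $1/(4D)$. By Theorem 2, $\varepsilon_q/\varepsilon_c\to9-6\sqrt2\approx0.515$.
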